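# Universal bounds for goodness-of-fit testing under non-interactive local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam-Weil, Laurent and Loubes determined the non-interactive $\alpha$-private separation rates for testing a uniform null against multinomial and Besov alternatives. We ask whether another null, or another family of alternatives of the same size, can be easier. For every regular model with $d$ parameters, we bound the minimax $\mathbb L_1$ separation rate, as $n\to\infty$, above and below by multiples of $d^{3/4}/\sqrt n$ that depend neither on the model nor on the null. For each $\alpha$, the lower constant is optimal as $d\to\infty$. If we then let $\alpha\to0$, the hardest and the easiest model differ by a factor of exactly $\pi/2$ in sample size.

We also prove a non-asymptotic Fano-type inequality for private testing. For $\alpha\le1$, it gives the lower bound $(n\alpha^2)^{-2s/(4s+3)}$ over every convex class of densities that is symmetric about the null and has $\mathbb L_2$ entropy of order $\varepsilon^{-1/s}$. Finally, for Haar–Besov balls and $\alpha\le1$, we treat every fixed square integrable null: either this is the exact order of the rate, or the ball contains no other density.

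**Keywords:** local differential privacy, non-interactive privacy, goodness-of-fit testing, minimax separation rates, John ellipsoid, metric entropy.

## 1. Introduction

Under local differential privacy, each individual randomizes their record before the statistician sees it. The randomization may be tailored to the question being asked. One may therefore hope that a model with a convenient structure pays less for privacy than an unstructured one. We examine this hope for goodness-of-fit testing, where $n$ private views are used to decide whether the density $f$ of the records equals a given $f_0$.

Without privacy, structure matters a great deal. Ingster [12] obtained the separation rate $n^{-2s/(4s+1)}$ for alternatives of smoothness $s$. For a multinomial with $d$ classes, the $\mathbb L_1$ rate is $d^{1/4}/\sqrt n$ under the uniform null, but $O(1/\sqrt n)$ under a geometrically decreasing null [22].

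Under non-interactive privacy of level $\alpha\le1$, uniformity testing on $d$ classes has $\mathbb L_1$ rate $d^{3/4}/\sqrt{n\alpha^2}$ [1, 2]. Lam-Weil, Laurent and Loubes [17] obtained the corresponding $\mathbb L_2$ rate, and the rate $(n\alpha^2)^{-2s/(4s+3)}$ over Besov balls. Their upper bound allows any $f_0\in\mathbb L_2$. Their lower bound is for the uniform null, and they ask for matching bounds for any $f_0$. Further results cover other multinomial nulls [5], nulls bounded away from zero [6], Hölder nulls [8] and two-sample problems [16, 18]. These lower bounds perturb the cells of a multinomial or combine localized bumps, so they leave open whether a different geometry allows faster rates.

Our contributions are as follows.

- We show that the asymptotic $\mathbb L_1$ rate $d^{3/4}/\sqrt n$ is common to all regular $d$-parameter models, with constants depending only on $\alpha$ and the error probabilities.
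- We find, for every $\alpha$, the exact constant of the easiest model as $d\to\infty$. As $\alpha\to0$ we also find that of the hardest model. The resulting ratio of sample sizes is $\pi/2$.
- We give a non-asymptotic lower bound that needs only a packing. Among symmetric convex classes with the entropy of a Besov ball, none has a faster rate than that of [17] when $\alpha\le1$.
- We answer the question of [17] on arbitrary nulls for their Besov classes, when $f_0$ is fixed and $\alpha\le1$.

To our knowledge, these are the first lower bounds of this order that assume no particular structure of the alternatives. The idea of scaling a prior by the inverse singular values of the channel comes from [17], and channel-dependent priors also appear in [1]. The role of $\mathbb L_1$ geometry in private estimation was identified in [9] and developed for regression in [7]. Sharp Fisher information bounds for one parameter as $\alpha\to0$ are in [3], and trace bounds under conditions on the score are in [4]. Enclosing ellipsoids and factorizations are established tools for private linear queries [10, 19]. Our factor $\sqrt{\pi/2}$ arises from the same Gaussian computation as the constant in the little Grothendieck theorem [20]. In the non-private Gaussian sequence model, [13] derives testing lower bounds from estimation for orthosymmetric convex sets, up to logarithms and by a different method.

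Section 2 gives the setting and an overview. Section 3 contains the lower bounds, and Section 4 the test and the extremal models. Section 5 treats Besov balls around an arbitrary null, and Section 6 is a discussion. The remaining proofs are in the Appendix. Constants $c,C>0$ may change between occurrences, and $|\cdot|$ is the Euclidean norm.

## 2. Setting

### 2.1 Local differential privacy

Let $(\mathcal X,\mu)$ be a standard Borel probability space. Densities, integrals and the norms $\|\cdot\|_q$ refer to $\mu$. The records $X_1,\dots,X_n$ are i.i.d. with density $f$. A non-interactive $\alpha$-private channel $Q=(Q_1,\dots,Q_n)$ draws independently $Z_i\sim Q_i(\cdot|X_i)$, in standard Borel spaces, where
$$Q_i(S|x)\le e^\alpha Q_i(S|x')\qquad\text{for all } i,S,x,x'.$$
As in [17], the $Q_i$ may differ and there is no shared randomness. We write $A=e^\alpha$ and
$$\tau=\tanh(\alpha/2),\qquad \kappa=\begin{cases}\frac12\sinh\alpha,&\alpha\le\log3,\\[1mm] \dfrac{e^\alpha-1}{1+\sqrt{1+e^\alpha}},&\alpha\ge\log3.\end{cases}$$
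We have $\kappa\le(A-1)/2$, and both $\tau$ and $\kappa$ are equivalent to $\alpha/2$ as $\alpha\to0$.

### 2.2 Separation rates

Fix $\gamma,\beta\in(0,1)$ with $\gamma+\beta<1$. Tests may be randomized. For a class $\mathcal C$ and $q\in\{1,2\}$, let $\rho^*_{n,q}(\mathcal C)$ be the infimum of the $\rho>0$ with the following property: for some channel, some level-$\gamma$ test of $f=f_0$ has power at least $1-\beta$ at every density $f\in\mathcal C$ with $\|f-f_0\|_q>\rho$.

A *regular model of dimension $d$* is a family of densities $\mathcal M=\{f_\theta:\theta\in\Theta\}$ such that:

1. $\Theta$ is a compact neighbourhood of $0$ in $\mathbb R^d$, the map $\theta\mapsto f_\theta$ is continuous in $\mathbb L_1$, and $f_\theta\ne f_0$ for $\theta\ne0$.
2. There are linearly independent $\phi_1,\dots,\phi_d\in\mathbb L_1$ such that $h_\theta=\sum_j\theta_j\phi_j$ satisfies $\|f_\theta-f_0-h_\theta\|_1=o(|\theta|)$.

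We call $V=\mathrm{span}(\phi_j)$ the tangent space. Its elements have integral zero. Condition 2 follows from differentiability in quadratic mean with nonsingular Fisher information. We set
$$\underline\rho(\mathcal M)=\liminf_{n\to\infty}\sqrt n\,\rho^*_{n,1}(\mathcal M),\qquad \overline\rho(\mathcal M)=\limsup_{n\to\infty}\sqrt n\,\rho^*_{n,1}(\mathcal M).$$

Let $\lambda_d(\gamma,\beta)$ be the noncentrality at which the level-$\gamma$ chi-squared test with $d$ degrees of freedom has power $1-\beta$. Let $\zeta=\Phi^{-1}(1-\gamma)+\Phi^{-1}(1-\beta)>0$, where $\Phi$ is the standard normal distribution function. By the central limit theorem,
$$\lambda_d(\gamma_d,\beta_d)\sim\zeta\sqrt{2d}\quad\text{whenever }(\gamma_d,\beta_d)\to(\gamma,\beta).\tag{1}$$
Our benchmark is
$$r_d=\sqrt{d\,\lambda_d(\gamma,\beta)}\sim2^{1/4}\zeta^{1/2}d^{3/4}.$$

### 2.3 Overview of the results

**Parametric case.** By Theorems 3.2 and 4.2, every regular model of dimension $d$ satisfies, for every $\alpha>0$,
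$$c_d\,\frac{r_d}{\kappa}\le\underline\rho(\mathcal M)\le\overline\rho(\mathcal M)\le\frac{r_d}{\tau},\tag{2}$$
where $c_d=c_d(\gamma,\beta)>0$ tends to $\sqrt{2/\pi}$.

**Comments.**

1. Let $\rho_-$ be the infimum of $\underline\rho$, and $\rho_+$ the supremum of $\overline\rho$, over all regular models of dimension $d$. Theorem 4.3 shows that, for fixed $\alpha$ and $d\to\infty$,
$$\rho_-\sim\sqrt{\frac2\pi}\,\frac{r_d}{\kappa},\qquad (1-o(1))\frac{2r_d}{e^\alpha-1}\le\rho_+\le\frac{r_d}{\tau}.$$
2. Sample sizes scale as the squares of these constants. The ratio $(\rho_+/\rho_-)^2$ tends to $\pi/2$ when $d\to\infty$ and then $\alpha\to0$. Even for $\alpha=1$, its limit superior in $d$ is below $2.54$.

**Nonparametric case.** For $\alpha\le1$ and $n\alpha^2$ large, the lower bound $c(n\alpha^2)^{-2s/(4s+3)}$ holds over all symmetric convex classes with entropy of order $\varepsilon^{-1/s}$ (Corollary 3.4). It also holds over the Besov ball around any fixed $f_0\in\mathbb L_2$, as soon as that ball contains a density other than $f_0$ (Theorem 5.1).

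## 3. Lower bounds

Let $\nu_i$ be the law of $Z_i$ under $f_0$, and $\ell_i(z|x)$ a jointly measurable density of $Q_i(\cdot|x)$ with respect to $\nu_i$. Put $T_ih(z)=\int\ell_i(z|x)h(x)\,d\mu(x)$. The likelihood ratio of $Z_i$ under a density $f_0+h$ is $1+T_ih$. For functions with integral zero, define
$$K_Q(h,h')=\frac1n\sum_{i=1}^n\int T_ih\;T_ih'\,d\nu_i .$$

**Lemma 3.1.** *There are a separable Hilbert space $\mathcal H$ and a measurable $v:\mathcal X\to\mathcal H$, with $\|v\|\le\kappa$ almost everywhere, such that*
$$K_Q(h,h')=\Big\langle\int vh,\int vh'\Big\rangle$$
*for all $h,h'\in\mathbb L_1$ with integral zero.*

This sharpens the eigenvalue bound of [17], in which $e^{2\alpha}-e^{-2\alpha}$ takes the place of $\kappa$. Theorem 4.3 implies that $\kappa$ cannot be lowered for any $\alpha$.

**Theorem 3.2.** *There are numbers $c_d=c_d(\gamma,\beta)>0$, with $c_d\to\sqrt{2/\pi}$ as $d\to\infty$, such that for every $\alpha>0$ and every regular model $\mathcal M$ of dimension $d$,*
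$$\underline\rho(\mathcal M)\ge c_d\,r_d/\kappa .$$

**Sketch of proof.** Take a basis $e_1,\dots,e_d$ of $V$ that is orthonormal for $K_Q$. Lemma 3.1 forces $\int(\sum_je_j^2)^{1/2}\ge d/\kappa$, whatever $V$ is. A random combination of the $e_j$ therefore has a large $\mathbb L_1$ norm. In these coordinates the limit experiment is a standard Gaussian shift, where no test beats the chi-squared test against a random direction.

The next result holds for every sample size.

**Theorem 3.3.** *Let $\alpha>0$ and $M\ge2$. Let $g_1,\dots,g_M$ satisfy $\|g_j\|_2\le r$, and assume that all the functions $f_0+g_j-g_k$ are densities. Suppose that, for some non-interactive $\alpha$-private channel, a level-$\gamma$ test has power at least $1-\beta$ at $f_0+g_j-g_k$ for all $j\ne k$. Then*
$$n\kappa^2r^2\ge c(\gamma,\beta)\,(\log M)^{3/2}.$$

**Sketch of proof.** We observe a random $g_J$ in fictitious Gaussian noise, which is smallest in the directions that the channel sees best. We then draw $J'$ from the posterior and use $g_J-g_{J'}$ as the prior. By Fano's inequality, $J'\ne J$ with high probability. Yet $g_J-g_{J'}$ is the difference of two dependent copies of the noise, so it is sub-Gaussian with the desired covariance.

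**Corollary 3.4.** *Let $\mathcal G\subset\mathbb L_2$ be convex and symmetric, with $f_0+g$ a density for every $g\in\mathcal G$. Let $H(\varepsilon)$ be the logarithm of the largest number of points of $\mathcal G$ with mutual $\mathbb L_2$ distances greater than $\varepsilon$. Assume that $a\varepsilon^{-1/s}\le H(\varepsilon)\le b\varepsilon^{-1/s}$ for $\varepsilon\le\varepsilon_0$, where $a,b,s,\varepsilon_0>0$. If $n\kappa^2\ge1$, then*
$$\rho^*_{n,2}(f_0+\mathcal G)\ge c(a,b,s,\varepsilon_0,\gamma,\beta)\,(n\kappa^2)^{-2s/(4s+3)}.$$

**Remark 3.5.** A Besov ball intersected with $\{\int g=0,\ |g|\le1\}$ has entropy of this order. Around the uniform null, the test of [17] attains the bound when $\alpha\le1$. So the exponent is the best possible under an entropy assumption.

## 4. A test and privacy mechanism for any regular model

### 4.1 Privacy mechanism

We use John's theorem [14]. If the Euclidean unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^d$, then the body contains unit vectors $u_1,\dots,u_N$ with $\sum_kp_ku_ku_k^\top=I_d/d$ for some probability vector $(p_k)$.

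**Lemma 4.1.** *Let $V\subset\mathbb L_1$ have dimension $d$. There are a basis $\phi=(\phi_1,\dots,\phi_d)$ of $V$, measurable functions $g_1,\dots,g_N:\mathcal X\to[-1,1]$ and a probability vector $(p_k)$ such that, with $u_k=\int g_k\phi$ and $h_\theta=\langle\theta,\phi\rangle$,*
$$\|h_\theta\|_1\le|\theta|,\qquad\sum_kp_ku_ku_k^\top=I_d/d .$$

*Proof.* For any basis, the set $\{\int g\phi:|g|\le1\}$ is convex and symmetric, and it is compact by weak-* compactness. Its support function is the norm $\theta\mapsto\|h_\theta\|_1$, so it has nonempty interior. Change the basis so that its enclosing ellipsoid of least volume is the unit ball. This gives the first claim, and John's theorem gives the second. ∎

Individual $i$ privately draws $k_i\sim(p_k)$, and then a sign $B_i\in\{-1,1\}$ with conditional mean $\tau g_{k_i}(X_i)$. The released value is $Z_i=(k_i,B_i)$. Since $(1+\tau)/(1-\tau)=e^\alpha$, this channel is $\alpha$-private.

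### 4.2 Definition of the test

Let $Y_i=\sqrt d\,u_{k_i}\big(B_i-\tau\int g_{k_i}f_0\big)$, and let $\Gamma_f$ be its covariance under $f$. Lemma 4.1 gives
$$\mathbb E_fY_1=\tau\sqrt d\sum_kp_ku_k\int g_k(f-f_0),\qquad\Gamma_f\preceq4I_d,\qquad\Gamma_{f_0}\preceq I_d.\tag{3}$$
When $f-f_0=h_\theta$, the mean equals $\tau\theta/\sqrt d$. With an independent $W\sim\mathcal N(0,I_d-\Gamma_{f_0})$, define
$$\hat T=\frac1{n(n-1)}\sum_{i\ne l}\langle Y_i,Y_l\rangle,\qquad S_n=\frac1{\sqrt n}\sum_iY_i+W.\tag{4}$$
We reject for large $\hat T$ to obtain a finite-sample bound, and for large $|S_n|^2$ to obtain the asymptotic constant.

### 4.3 Upper bound for the separation rate

**Theorem 4.2.** *Let $\alpha>0$.*

*(a) If $V\subset\mathbb L_1$ has dimension $d$ and $n\ge2$, then $\rho^*_{n,1}(f_0+V)\le C(\gamma,\beta)\,d^{3/4}/(\tau\sqrt n)$.*

*(b) Every regular model of dimension $d$ satisfies $\overline\rho(\mathcal M)\le r_d/\tau$.*

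### 4.4 The easiest and the hardest models

**Theorem 4.3.** *Fix $\alpha>0$ and let $d\to\infty$.*

*(a) There are regular models $\mathcal M_d$ of dimension $d$, on finite sample spaces, with*
$$\overline\rho(\mathcal M_d)\le\big(\sqrt{2/\pi}+o(1)\big)\,r_d/\kappa.$$

*(b) The Gaussian model $\{\mathcal N(\theta,I_d):|\theta|\le1\}$ satisfies*
$$\underline\rho\ge(1-o(1))\,2r_d/(e^\alpha-1).$$

**Remark 4.4.** In (a), the perturbations are sums of independent standardized variables. If no coefficient dominates, the central limit theorem makes their $\mathbb L_1$ norm close to $\sqrt{2/\pi}\,|\theta|$. If one coefficient dominates, a maximum test detects it. The Gaussian model is rotation invariant and allows no such gain.

## 5. Besov balls around an arbitrary null

Let $\mu$ be the Lebesgue measure on $[0,1]$, and let $E_j$ average a function over the dyadic intervals of length $2^{-j}$. For $s,R>0$, the Haar–Besov class of [17] is
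$$\mathcal B_{s,2,\infty}(R)=\big\{f\in\mathbb L_2:\ \|(E_{j+1}-E_j)(f-f_0)\|_2\le R2^{-js}\ \text{for all }j\ge0\big\}.$$
Only $f-f_0$ has to be smooth. In particular, $f_0$ need not be bounded away from zero on any interval, so there may be no room for the usual bumps.

Let $|g|_s=\sup_{j\ge0}2^{js}\|g-E_jg\|_2$. Call $f_0$ *$s$-rigid* if the only $w$ with $0\le w\le f_0$ and $|w|_s<\infty$ is $w=0$.

**Theorem 5.1.** *Let $f_0\in\mathbb L_2([0,1])$ be a density and $s,R>0$.*

*(a) If $f_0$ is not $s$-rigid, there are $c,C>0$ depending only on $f_0,s,R,\gamma,\beta$ such that, for $\alpha\le1$, $n\ge2$ and $n\alpha^2\ge1$,*
$$c(n\alpha^2)^{-\frac{2s}{4s+3}}\le\rho^*_{n,1}(\mathcal B_{s,2,\infty}(R))\le\rho^*_{n,2}(\mathcal B_{s,2,\infty}(R))\le C(n\alpha^2)^{-\frac{2s}{4s+3}}.$$

*(b) If $f_0$ is $s$-rigid, it is the only density in $\mathcal B_{s,2,\infty}(R)$, and both rates are zero.*

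*(c) The densities that are $s$-rigid for every $s>0$ form a residual subset of the densities in $\mathbb L_2$. Some of them are bounded.*

**Comments.**

1. The last inequality in (a) is the upper bound of [17]. They prove, for any density $f_0\in\mathbb L_2$ and $\alpha\ge n^{-1/2}$, that
$$\rho^*_{n,2}(\mathcal B_{s,2,\infty}(R))\le C(s,R,\|f_0\|_2,\gamma,\beta)\big[(n\alpha^2)^{-2s/(4s+3)}\vee n^{-2s/(4s+1)}\big].$$
For $\alpha\le1$, its order can thus be improved at a fixed null only when there is nothing to test.
2. The example in (c) is a dyadic version of the known sets of positive measure that support no nonzero Sobolev function. These go back to Polking; see [11].

## 6. Discussion

At a fixed privacy level, the number of parameters determines the asymptotic difficulty of non-interactive testing in total variation. In high dimension and under strong privacy, the null and the geometry together account for at most a factor $\pi/2$ in sample size.

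The lower bound in (2) lets $n\to\infty$ with the model fixed. No sample size works for all models, since a model may have arbitrarily small diameter. Theorem 3.3 is the tool for finite samples.

We have identified the easiest constant for every $\alpha$, but the hardest only as $\alpha\to0$. Its value at fixed $\alpha$ remains open. We have also not determined how the constants in Theorem 5.1 depend on $f_0$.

## Appendix A. Proofs of the results

### A.1 Proof of Lemma 3.1

Fix $i$ and drop it from the notation. Let $m(z)=\operatorname{ess\,inf}_x\ell(z|x)$. Privacy, Fubini's theorem and $Tf_0=1$ give, almost everywhere,
$$m(z)\le\ell(z|x)\le Am(z),\qquad 1/A\le m(z)\le1.\tag{5}$$

Define the affine function
$$\Lambda(y)=\kappa^2+(A-1-2\kappa)(y-1).$$
Then $\Lambda(1)=\kappa^2$ and $\Lambda(A)=(A-1-\kappa)^2$. We claim that $\Lambda(1/A)=(1-1/A-\kappa)_+^2$.

- If $A\le3$, then $\kappa=(A^2-1)/(4A)$ and both sides equal $(A-1)^2(3-A)^2/(16A^2)$.
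- If $A\ge3$, write $a=\sqrt{1+A}$. Then $A-1=\kappa(a+1)$ and $A=a^2-1$, so $(A-1-2\kappa)(A-1)/A=\kappa^2$ and $\Lambda(1/A)=0$. Also $a+1\le A$, so $\kappa\ge1-1/A$.

Thus $\Lambda\ge0$ on $[1/A,A]$. The function
$$m\mapsto\sqrt{\Lambda(m)}+\sqrt{\Lambda(Am)}-(A-1)m$$
is concave on $[1/A,1]$ and nonnegative at both endpoints, hence nonnegative.

Set $c(z)=\min\{m(z)+\sqrt{\Lambda(m(z))},\,Am(z)\}$. Then $(y-c(z))^2\le\Lambda(y)$ at $y=m(z)$ and at $y=Am(z)$, and therefore between them by convexity. For almost every $x$,
$$\int(\ell(z|x)-c(z))^2\,d\nu(z)\le\int\Lambda(\ell(z|x))\,d\nu(z)=\Lambda(1)=\kappa^2.$$
Take $v(x)=n^{-1/2}(\ell_i(\cdot|x)-c_i)_{i\le n}$ in $\mathcal H=\bigoplus_i\mathbb L_2(\nu_i)$. The $c_i$ do not contribute to $\int vh$ when $\int h=0$. ∎

### A.2 Proof of Theorem 3.2

Let $\varrho>\underline\rho(\mathcal M)$. Along a subsequence, there are channels and level-$\gamma$ tests $\Delta_n$ with power at least $1-\beta$ whenever $\|f_\theta-f_0\|_1>\varrho/\sqrt n$. Let $K_n$ be the restriction of $K_Q$ to $V$. We identify bilinear forms on $V$ with their matrices in the basis $\phi$. By Lemma 3.1, $K_n(h,h)\le\kappa^2\|h\|_1^2$, so we may assume that $K_n\to K$.

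**Reduction to a Gaussian experiment.** Under $f_0$, the variables $T_ih(Z_i)$ are independent, and centred when $\int h=0$. By (5) they are bounded by $A\|h\|_1$. Lindeberg's theorem gives
$$\Xi_n=n^{-1/2}\sum_i(T_i\phi_j(Z_i))_{j\le d}\Rightarrow\mathcal N(0,K).$$
For fixed $t$, we have $\sqrt n(f_{t/\sqrt n}-f_0)\to h_t$ in $\mathbb L_1$. A Taylor expansion and Chebyshev's inequality then yield
$$\sum_i\log\big(1+T_i(f_{t/\sqrt n}-f_0)(Z_i)\big)=\langle t,\Xi_n\rangle-\tfrac12t^\top Kt+o_P(1).$$

Along a further subsequence, $(\Delta_n,\Xi_n)\Rightarrow(\Delta,\Xi)$ under $f_0$. By Le Cam's third lemma [23, Theorem 6.6], the power at $f_{t/\sqrt n}$ converges to $\mathbb E[\Delta\exp(\langle t,\Xi\rangle-t^\top Kt/2)]$. So $\mathbb E[\Delta|\Xi]$ is a test in the experiment $\mathcal N(Kt,K)$ with
$$\text{level }\gamma,\quad\text{and power at least }1-\beta\text{ whenever }\|h_t\|_1>\varrho.\tag{6}$$
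The Neyman–Pearson lemma forces $t^\top Kt\ge\zeta^2$ for these $t$. Hence, for every $d$,
$$\varrho\ge\zeta/\kappa.\tag{7}$$

**Choice of coordinates.** From now on $d$ is large, depending only on $\gamma,\beta$, and $\eta=d^{-1/4}$. With the functions of Lemma 4.1, put
$$K_0(h,h')=\sum_kp_k\int g_kh\int g_kh',\qquad\tilde K=K+\eta\kappa^2K_0 .$$
That lemma gives $K_0(h,h)\ge\|h\|_1^2/d$ on $V$, so $\tilde K$ is positive definite.

Add to the experiment an independent observation with law $\mathcal N(\eta\kappa^2K_0t,\eta\kappa^2K_0)$. The sum of the two observations is sufficient. Therefore a test satisfying (6) also exists in the experiment $\mathcal N(\tilde Kt,\tilde K)$.

Let $e=(e_1,\dots,e_d)$ be a $\tilde K$-orthonormal basis of $V$, and $F(t)=\|\sum_jt_je_j\|_1$. In these coordinates we have a level-$\gamma$ test of $t=0$ in $\mathcal N(t,I_d)$, with power at least $1-\beta$ whenever $F(t)>\varrho$. Moreover
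$$F(t)\le\sqrt{d/\eta}\;|t|/\kappa.\tag{8}$$

**The basis is large in $\mathbb L_1$.** We claim that
$$\int|e|\ge\frac d{\kappa\sqrt{1+\eta}}.\tag{9}$$
The form $\tilde K_n=K_n+\eta\kappa^2K_0$ is represented as in Lemma 3.1 by $\tilde v=(v,(\kappa\sqrt{\eta p_k}\,g_k)_k)$, and $\|\tilde v\|\le\kappa\sqrt{1+\eta}$. Let $e^{(n)}$ be the Gram–Schmidt orthonormalization of $e$ for $\tilde K_n$, so that $e^{(n)}\to e$. The vectors $y_j=\int\tilde v\,e_j^{(n)}$ are orthonormal. By the Cauchy–Schwarz and Bessel inequalities,
$$d=\int\sum_je_j^{(n)}\langle\tilde v,y_j\rangle\le\kappa\sqrt{1+\eta}\int|e^{(n)}|.$$
Letting $n\to\infty$ proves (9).

**Conclusion.** Let $U$ be uniform on the unit sphere. Comparison with a standard Gaussian vector gives $\mathbb E|U_1|\ge\sqrt{2/(\pi d)}$. Hence
$$\mathbb EF(U)=\mathbb E|U_1|\int|e|\ge\sqrt{\frac2{\pi(1+\eta)}}\,\frac{\sqrt d}\kappa .$$
The Poincaré inequality on the sphere bounds the variance of an $L$-Lipschitz function by $L^2/(d-1)$. By (8), $\operatorname{Var}F(U)\le2/(\eta\kappa^2)$. Since $1/\eta=\eta\sqrt d$, Chebyshev's inequality shows that, with probability at least $1-\eta$,
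$$F(U)\ge\mathbb EF(U)-\sqrt2\,\eta\sqrt d/\kappa\ \ge\ b:=\big(\sqrt{2/\pi}-2\eta\big)\sqrt d/\kappa.\tag{10}$$

If $\sqrt\lambda>\varrho/b$, the test has average power at least $1-\beta-\eta$ over $t=\sqrt\lambda\,U$. The likelihood ratio of this mixture increases with the norm of the observation, so the chi-squared test maximizes the average power. Thus $\lambda\ge\lambda_d(\gamma,\beta+\eta)$, and
$$\varrho\ge b\sqrt{\lambda_d(\gamma,\beta+\eta)}.$$
Together with (1) and (7), this proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Let $\delta=1-\gamma-\beta$, $\epsilon=\delta/4$ and $H=\log M$. The $g_j$ all have the same integral. Subtracting this constant does not increase their norms, so we assume that it is zero.

Equip their span with the $\mathbb L_2$ inner product, and view $K_Q$ as a positive semidefinite operator $K$ on this space. Lemma 3.1 and Bessel's inequality give $\operatorname{tr}K\le\int\|v\|^2\le\kappa^2$.

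For a random perturbation $D$ such that $f_0+D$ is a density, let $\chi^2$ be the chi-squared divergence of the resulting mixture law of $(Z_i)$ from the null law. With $\tilde D$ an independent copy of $D$,
$$1+\chi^2=\mathbb E\prod_i\Big(1+\int T_iD\;T_i\tilde D\,d\nu_i\Big)\le\mathbb E\exp\big(n\langle D,K\tilde D\rangle\big).\tag{11}$$
Here each factor is nonnegative, being the integral of a product of two likelihood ratios. Recall also that $\chi^2\ge4\,\mathrm{TV}^2$.

If $H<(\log2)/\epsilon$, take $D=g_1-g_2$. Then $1+4\delta^2\le\exp(4n\kappa^2r^2)$, which suffices. Assume from now on that $H\ge(\log2)/\epsilon$.

**Definition of the prior.** Set
$$a=\epsilon^2H/r^2,\qquad\Omega=a\,(I+HK/\kappa^2).$$
Let $J$ be uniform on $\{1,\dots,M\}$, let $G$ be an independent standard Gaussian vector, and put $Y=g_J+\Omega^{-1/2}G$. Given $Y$, draw $J'$ from the posterior law of $J$, independently of $J$. The prior is the law of $D=g_J-g_{J'}$.

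**The prior charges the alternatives.** Let $\Sigma$ be the covariance of $g_J$, so that $\operatorname{tr}\Sigma\le r^2$. Since Gaussian laws maximize entropy for a given covariance, the mutual information satisfies
$$2\,\mathrm I(J;Y)\le\log\det(I+\Sigma^{1/2}\Omega\Sigma^{1/2}).$$
For positive semidefinite $P,P'$, concavity of $\log\det$ and $\log(1+x)\le\sqrt x$ give
$$\log\det(I+P+P')\le\operatorname{tr}P+\log\det(I+P')\le\operatorname{tr}P+\operatorname{tr}P'^{1/2}.$$
The trace of $(\Sigma^{1/2}K\Sigma^{1/2})^{1/2}$ is the nuclear norm of $K^{1/2}\Sigma^{1/2}$, which is at most $\sqrt{\operatorname{tr}K\operatorname{tr}\Sigma}\le\kappa r$. Therefore
$$2\,\mathrm I(J;Y)\le ar^2+\sqrt{aH}\,r=\epsilon^2H+\epsilon H\le2\epsilon H.$$
Fano's inequality gives $\mathbb P(J'=J)\le(\epsilon H+\log2)/H\le\delta/2$. The assumed test thus shows that the mixture is at total variation distance at least $\delta/2$ from the null. Hence $\chi^2\ge\delta^2$.

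**Information bound.** The pairs $(J,Y)$ and $(J',Y)$ have the same law, which is the familiar Nishimori identity. Hence $G'=\Omega^{1/2}(Y-g_{J'})$ is standard Gaussian, and $D=\Omega^{-1/2}(G'-G)$. By Cauchy–Schwarz, for every $y$,
$$\mathbb Ee^{\langle y,D\rangle}\le e^{2\langle y,\Omega^{-1}y\rangle}=\mathbb Ee^{\langle y,2\Omega^{-1/2}G\rangle}.$$
Applying this to $D$ and then to $\tilde D$ in (11) gives, with $\tilde G$ an independent copy of $G$,
$$1+\chi^2\le\mathbb E\exp\big(4n\langle G,\Omega^{-1/2}K\Omega^{-1/2}\tilde G\rangle\big).$$

If $k_j$ are the eigenvalues of $K$, those of $\Omega^{-1/2}K\Omega^{-1/2}$ are $\omega_j=k_j/(a(1+Hk_j/\kappa^2))$. Since $(1+y)^2\ge4y$,
$$16n^2\sum_j\omega_j^2\le\frac{4n^2\kappa^2}{a^2H}\sum_jk_j\le x:=\frac{4(n\kappa^2r^2)^2}{\epsilon^4H^3}.$$
If $x<1$, then
$$1+\delta^2\le1+\chi^2\le\prod_j(1-16n^2\omega_j^2)^{-1/2}\le(1-x)^{-1/2}.$$
In all cases $x\ge1-(1+\delta^2)^{-2}$, which is the claim. ∎

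### A.4 Proof of Corollary 3.4

We localize the packing as in [24]. Let $C=(2b/a)^s$ and $\varepsilon\le\varepsilon_0/C$. The class is covered by $e^{H(C\varepsilon)}\le\exp(a\varepsilon^{-1/s}/2)$ balls of radius $C\varepsilon$. One of them, with centre $x_0$, contains points $x_1,\dots,x_M$ of a largest $\varepsilon$-packing, with $\log M\ge a\varepsilon^{-1/s}/2$.

Let $g_j=(x_j-x_0)/2$. Then $\|g_j\|_2\le C\varepsilon/2$, $g_j-g_k\in\mathcal G$, and $\|g_j-g_k\|_2>\varepsilon/2$ for $j\ne k$. If $\rho^*_{n,2}<\varepsilon/2$, Theorem 3.3 gives $n\kappa^2\varepsilon^{(4s+3)/(2s)}\ge c$. This fails when $\varepsilon$ is a small enough multiple of $(n\kappa^2)^{-2s/(4s+3)}$. ∎

### A.5 Proof of Theorem 4.2

(a) Let $f=f_0+h_\theta$ and $y=\mathbb E_fY_1$, so that $|y|\ge\tau\|f-f_0\|_1/\sqrt d$. We have $\mathbb E_f\hat T=|y|^2$. By Hoeffding's decomposition and (3),
$$\operatorname{Var}_f\hat T=\frac4n\,y^\top\Gamma_fy+\frac{2\operatorname{tr}\Gamma_f^2}{n(n-1)}\le\frac{16|y|^2}n+\frac{64d}{n^2}.$$
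By Chebyshev's inequality, rejecting when $\hat T>8\sqrt{d/\gamma}/n$ has level $\gamma$. It has power at least $1-\beta$ once $|y|^2\ge C(\gamma,\beta)\sqrt d/n$.

(b) Reparametrize linearly so that $\phi$ is the basis of Lemma 4.1. By (3), $\mathbb E_{f_\theta}Y_1=\tau\theta/\sqrt d+o(|\theta|)$. Choose $\varepsilon>0$ so that this mean has norm at least $\tau|\theta|/(2\sqrt d)$ for $|\theta|\le\varepsilon$.

We first deal with distant alternatives. By compactness, there are $c>0$ and finitely many functions $g:\mathcal X\to[-1,1]$ such that each $\theta\in\Theta$ with $|\theta|\ge\varepsilon$ satisfies $\int g(f_\theta-f_0)>c$ for one of them. For each such $g$, let $\lfloor\sqrt n\rfloor$ individuals release a sign with conditional mean $\tau g(X_i)$. Reject if one of these averages exceeds its null mean by $\tau c/2$. This has null probability $\gamma_n\to0$, and its power tends to $1$ uniformly over $|\theta|\ge\varepsilon$.

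Compute $S_n$ from the remaining $n-O(\sqrt n)$ individuals. Reject also if $|S_n|^2$ exceeds its null quantile of order $1-\gamma+\gamma_n$. The combined test has level $\gamma$, and this threshold converges to the $(1-\gamma)$-quantile of $\chi^2_d$.

Fix $\varrho>r_d/\tau$ and any sequence with $\|f_{\theta_n}-f_0\|_1>\varrho/\sqrt n$. Every subsequence has a further subsequence of one of three kinds.

- $|\theta_n|\ge\varepsilon$. The power tends to $1$ by the first test.
- $|\theta_n|<\varepsilon$ and $\sqrt n|\theta_n|\to\infty$. The power tends to $1$ by Chebyshev's inequality.
- $\sqrt n\theta_n\to t$. Then $|t|\ge\|h_t\|_1\ge\varrho$ and $S_n\Rightarrow\mathcal N(\tau t/\sqrt d,I_d)$. The noncentrality exceeds $\lambda_d(\gamma,\beta)$, so the limiting power exceeds $1-\beta$.

Hence $\rho^*_{n,1}(\mathcal M)\le\varrho/\sqrt n$ for large $n$. ∎

### A.6 Proof of Theorem 4.3(a)

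Here $\alpha$ is fixed, constants may depend on it, and $o(1)$ refers to $d\to\infty$. We build a model in which Lemma 3.1 is asymptotically an equality.

**The model.** Let $y_+=1+\kappa$ and $y_-=\max(1-\kappa,1/A)$. Let $\pi_+$ be the law on $\{1,A\}$ with mean $y_+$, and $\pi_-$ the law on $\{1/A,1\}$ with mean $y_-$. Their variances are
$$\sigma_+^2=\kappa(A-1-\kappa)=\Lambda(y_+),\qquad\sigma_-^2=\kappa(1-1/A-\kappa)_+=\Lambda(y_-).$$
The last identity uses $4\kappa=A-1/A$ when $A\le3$, and $\Lambda(1/A)=0$ otherwise. Choose $b_\pm>0$ with $b_++b_-=1$ and $b_+y_++b_-y_-=1$. Since $\Lambda$ is affine,
$$b_+\sigma_+^2+b_-\sigma_-^2=\Lambda(1)=\kappa^2 .$$

Let $d_-=\lfloor d\,b_-\sigma_-^2/\kappa^2\rfloor$. Take disjoint index sets with $|I_+|=d-d_-$ and $|I_-|=d_-\vee1$. For $j\in I_\pm$, put $p_j=b_\pm/|I_\pm|$, $y_j=y_\pm$ and $\sigma_j=\sigma_\pm$. Call $j$ *active* if $\sigma_j>0$. For large $d$ there are exactly $d$ active indices, and uniformly over them,
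$$p_j\sigma_j^2=(1+o(1))\,\kappa^2/d.\tag{12}$$

On $\mathcal X=\{1,A\}^{I_+}\times\{1/A,1\}^{I_-}$, let $\mu$ be uniform and $\pi=\pi_+^{\otimes I_+}\otimes\pi_-^{\otimes I_-}$. Write $\mathbf 1=(1,\dots,1)$, and $\xi_j(x)=(x_j-y_j)/\sigma_j$ for active $j$. For $\theta$ in a small closed ball, let $f_\theta$ be the density of
$$(1-1/d)\,\delta_{\mathbf 1}+\big(1/d+\langle\theta,\xi\rangle\big)\pi .$$
This model is regular, and $\|f_\theta-f_0\|_1=\mathbb E_\pi|\langle\theta,\xi\rangle|\le|\theta|$.

**The channel.** We use a variant of a staircase mechanism [15]. Let $\Sigma(x)=\sum_jp_jx_j$, so that $\Sigma(\mathbf 1)=\mathbb E_\pi\Sigma=1$, and let $\eta=d^{-1/4}$. Put $\tilde x=x$ if $|\Sigma(x)-1|\le\tau\eta$, and $\tilde x=\mathbf 1$ otherwise. The active weights are $O(1/d)$ and an inactive coordinate is constant under $\pi$. Hoeffding's inequality therefore gives $\pi(\tilde x\ne x)\le2e^{-c\sqrt d}$.

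On input $x$, release $j\in I_+\cup I_-$ with probability $(1-\eta)p_j\tilde x_j$, and release a blank symbol otherwise. The blank has probability
$$\eta-(1-\eta)(\Sigma(\tilde x)-1)\in[(1-\tau)\eta,(1+\tau)\eta].$$
Every output probability thus varies with $x$ by a factor of at most $A$, so the channel is $\alpha$-private.

The null probability of output $j$ is $\nu(j)=(1+o(1))p_j$. Let $Y_i$ have coordinates $(\mathbb 1_{Z_i=j}-\nu(j))/\sqrt{\nu(j)}$ for active $j$. Its null covariance is at most $I_d$. By independence and Cauchy–Schwarz,
$$\mathbb E_\pi[\tilde x_j\langle\theta,\xi\rangle]=\sigma_j\theta_j+O(e^{-c\sqrt d}|\theta|).$$
With (12), this gives $\mathbb E_{f_\theta}Y_1=\Psi\theta$ for a matrix $\Psi$ satisfying
$$\|\sqrt d\,\Psi/\kappa-I_d\|_{\mathrm{op}}=o(1).\tag{13}$$

**The test.** Form $S_n$ from these $Y_i$ as in (4). Reject if $|S_n|_\infty>2\sqrt{\log d}$, or if $|S_n|^2$ exceeds the $\chi_d^2$ quantile of order $1-\gamma+3/d$. As $n\to\infty$, the null rejection probability tends to at most $2/d+\gamma-3/d<\gamma$. So the test has level $\gamma$ for large $n$.

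If $\sqrt n|\theta_n|\to\infty$, the power tends to $1$ because $\Psi$ is invertible. If $\sqrt n\theta_n\to t$, then $S_n\Rightarrow\mathcal N(\Psi t,I_d)$. Fix $\delta>0$. As in A.5, it remains to show that, for large $d$, the limiting power exceeds $1-\beta$ for every $t$ with
$$\mathbb E_\pi|\langle t,\xi\rangle|\ge(1+\delta)\sqrt{2/\pi}\;r_d/\kappa .$$
By (13), such a $t$ has $|\Psi t|\ge cd^{1/4}$. There are two cases, and the estimates in each are uniform in $t$.

- If $|\Psi t|_\infty\ge d^{-1/8}|\Psi t|$, then $|\Psi t|_\infty\ge cd^{1/8}$. The maximum test has power $1-o(1)$.
- Otherwise (13) gives $|t|_\infty=o(|t|)$. Under $\pi$, the $\xi_j$ are independent, standardized and uniformly bounded. Lindeberg's theorem and uniform integrability yield $\mathbb E_\pi|\langle t,\xi\rangle|=(\sqrt{2/\pi}+o(1))|t|$. By (13) and (1), for large $d$,
$$|\Psi t|^2\ge(1-o(1))(1+\delta)^2\lambda_d(\gamma,\beta)>\lambda_d(\gamma-3/d,\beta).$$
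The chi-squared test then has power greater than $1-\beta$.

Since $\delta$ is arbitrary, the claim follows. ∎

### A.7 Proof of Theorem 4.3(b)

Take $\mu=\mathcal N(0,I_d)$. The tangent space has the basis $\phi_j(x)=\sqrt{\pi/2}\,x_j$, in which $\|h_t\|_1=|t|$. Let $\bar\kappa=(A-1)/2$.

Subtracting the midpoint of $[m(z),Am(z)]$ in (5) shows that, for almost every $z$, $|T_ih_t(z)|\le\bar\kappa|t|$ for all $t$. Therefore $\sum_j(T_i\phi_j(z))^2\le\bar\kappa^2$, and $\operatorname{tr}K\le\bar\kappa^2$ in this basis. Similarly, $|\int g_kh_t|\le|t|$ gives $\operatorname{tr}K_0\le1$.

Repeat A.2 with $\bar\kappa$ in place of $\kappa$. Then $\operatorname{tr}\tilde K\le(1+\eta)\bar\kappa^2$, so
$$\mathbb EF(U)^2=\frac{\operatorname{tr}\tilde K^{-1}}d\ge\frac d{\operatorname{tr}\tilde K}\ge\frac d{(1+\eta)\bar\kappa^2}.$$
We also have $\mathbb EF\ge\sqrt{\mathbb EF^2}-\sqrt{\operatorname{Var}F}$ and $\operatorname{Var}F(U)\le2/(\eta\bar\kappa^2)$. Hence (10) holds with $b=(1-4\eta)\sqrt d/\bar\kappa$. The end of A.2 is unchanged. ∎

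### A.8 Proof of Theorem 5.1

If $|f-f_0|_s\le R$, then $f\in\mathcal B_{s,2,\infty}(R)$. Conversely, membership implies $|f-f_0|_s<\infty$, by summing a geometric series. For a $1$-Lipschitz function $F$,
$$\|F(g)-E_jF(g)\|_2\le\|F(g)-F(E_jg)\|_2\le\|g-E_jg\|_2,$$
so $|F(g)|_s\le|g|_s$.

**Proof of (b).** If $f\ne f_0$ is a density in the class, then $w=(f_0-f)_+$ is nonzero, lies below $f_0$, and has $|w|_s<\infty$. So $f_0$ is not $s$-rigid.

**Proof of (a).** The middle inequality follows from $\|\cdot\|_1\le\|\cdot\|_2$, and the last is from [17]. We prove the first.

Take $w\ne0$ with $0\le w\le f_0$ and $|w|_s<\infty$. Replacing it by $w\wedge1$, assume that $w\le1$. Let $c_0=\|w\|_2^2/4$. For $L=2^l$, let $I_k^+$ and $I_k^-$ be the two halves of the $k$-th dyadic interval of length $1/L$. Let $a_k^\pm\in[0,1]$ be the averages of $w$ on them. As $l\to\infty$,
$$\frac1L\sum_ka_k^+a_k^-=\|E_lw\|_2^2-\|(E_{l+1}-E_l)w\|_2^2\longrightarrow4c_0 .$$
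For large $l$, the set $\mathcal K=\{k:a_k^+a_k^-\ge c_0\}$ therefore has at least $c_0L\ge8$ elements. For $k\in\mathcal K$, let
$$\psi_k=w\,\big(a_k^-\mathbb 1_{I_k^+}-a_k^+\mathbb 1_{I_k^-}\big).$$
These functions have disjoint supports and integral zero, and $\|\psi_k\|_1\ge c_0/L$.

The Varshamov–Gilbert bound [21, Lemma 2.9] provides $M\ge2^{c_0L/8}$ words $\omega\in\{0,1\}^{\mathcal K}$ with mutual Hamming distances at least $c_0L/8$. Put
$$c_1=\min\{1,R/(1+|w|_s)\},\qquad\varepsilon=c_1L^{-s},\qquad g_\omega=\varepsilon\sum_k\omega_k\psi_k,$$
so that $\|g_\omega\|_2\le\varepsilon$.

For distinct words, $g=g_\omega-g_{\omega'}$ satisfies $\|g\|_1\ge\varepsilon c_0^2/8$. It has the form $\varepsilon bw$, where $|b|\le1$ and $b$ is constant on the dyadic intervals of level $l+1$. Thus $|g|\le f_0$, and $f_0+g$ is a density. It also belongs to the class:

- For $j\le l$, we have $2^{js}\|g-E_jg\|_2\le L^s\varepsilon\le R$.
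- For $j>l$, we have $g-E_jg=\varepsilon b(w-E_jw)$, so $2^{js}\|g-E_jg\|_2\le\varepsilon|w|_s\le R$.

Since $\alpha\le1$, we have $\kappa\le\alpha$. If $\rho^*_{n,1}<\varepsilon c_0^2/8$, Theorem 3.3 gives $n\alpha^2\ge cL^{2s+3/2}$. Let $L$ be the smallest power of two exceeding $C(n\alpha^2)^{2/(4s+3)}$, with $C$ large. Then this inequality fails, so $\rho^*_{n,1}\ge c_0^2c_1L^{-s}/8$.

**Proof of (c).** Let $D_{j,\eta}$ be the union of the initial segments of length $\eta2^{-j}$ of the dyadic intervals of level $j$. If $w\ge0$ vanishes on $D_{j,\eta}$, then
$$\|w-E_jw\|_2^2\ge\eta\|E_jw\|_2^2\ge\eta\Big(\int w\Big)^2,$$
and hence
$$\int w\le\eta^{-1/2}2^{-js}|w|_s.\tag{14}$$
The complement of $\bigcup_{j\ge1}D_{j,1/(2j^2)}$ has measure at least $1-\pi^2/12>0$. By (14), the uniform density on this set is $s$-rigid for every $s>0$.

For $m\ge1$, let $\mathcal F_m$ be the set of densities $f_0\in\mathbb L_2$ that dominate some $w\ge0$ with $|w|_{1/m}\le m$ and $\int w\ge1/m$. A density that fails to be $s$-rigid for some $s$ lies in some $\mathcal F_m$. The set $\{w:|w|_{1/m}\le m,\ 0\le\int w\le1\}$ is compact in $\mathbb L_2$, so $\mathcal F_m$ is closed.

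Given a density $f_0\in\mathbb L_2$, set it to zero on $D_{j,\eta}$ and renormalize. As $\eta\to0$, the result tends to $f_0$ in $\mathbb L_2$, uniformly in $j$. For fixed $\eta$ and large $j$, it lies outside $\mathcal F_m$ by (14). So each $\mathcal F_m$ is nowhere dense in the complete metric space of $\mathbb L_2$ densities. ∎
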